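# How much damping does expectation propagation need? Sharp local convergence thresholds for log-concave models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the local convergence of damped expectation propagation (EP) for a Gaussian prior with $n$ scalar log-concave sites. The damping factor of EP is usually tuned by trial. We determine the range that is safe for every model in this class, whatever the dimension, the prior and the data. When sites are updated one at a time at random, every damping factor below $1/5$ makes every fixed point attracting, and no factor above $1/2$ guarantees stability. For parallel EP the threshold is $(2+o(1))/\log n$. For random batches of size $b$ it has order $\min\{1,n/(b\log n)\}$. Sequential EP in a fixed cyclic order is commonly regarded as more stable than parallel EP, yet its threshold also has order $1/\log n$. The proofs identify linearized EP with gradient descent-ascent near a Nash equilibrium, and they give explicit linear rates.

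## 1 Introduction

Expectation propagation (Minka, 2001) computes a Gaussian approximation of a posterior of the form
$$
\pi(x)\propto \exp\Big(h_0^\top x-\tfrac12x^\top\Lambda_0x\Big)\prod_{i=1}^n t_i(a_i^\top x),\qquad x\in\mathbb R^d. \tag{1}
$$
We assume that $\Lambda_0\succ0$, that $a_i\neq0$, and that each site $t_i:\mathbb R\to[0,\infty)$ is log-concave and positive on an interval. The sites need not be smooth. This covers Gaussian process classification, probit, logistic and Poisson regression, Laplace priors and truncated Gaussians.

EP can oscillate. The standard remedy is to move only a fraction $\gamma$ of the way to each update (Minka and Lafferty, 2002; Heskes and Zoeter, 2002). Vehtari et al. (2020, Section 5.2) report that the required $\gamma$ depends on the problem and is found by testing. Parallel updates are observed to be less stable than sequential ones (Jylänki et al., 2011). This leaves a basic question open: *does damping always stabilize a fixed point of EP for (1), and how small must $\gamma$ be?* For message passing in general, damping is not enough. Gaussian belief propagation can be unstable for every $\gamma$ at the unique local minimum of its free energy (Watanabe, 2026).

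Table 1 lists the closest guarantees. The convergent double-loop methods replace the EP iteration by a different one, and Seeger and Nickisch (2011) note that neither sequential nor parallel EP has a convergence proof. Dehaene and Barthelmé (2018) show that EP approaches Newton's method in the large-data limit, so it can diverge from a poor initialization. They also construct invariant regions around fixed points, but leave convergence inside these regions open.

**Table 1.** Convergence guarantees for EP and related algorithms.

| Reference | Setting | Guarantee |
|---|---|---|
| Opper and Winther (2005); Seeger and Nickisch (2011) | Double-loop algorithms | Convergence to a stationary point |
| Dehaene and Barthelmé (2018) | Smooth sites, fixed $d$, large-data limit | Invariant region containing a fixed point |
| Rangan et al. (2019) | Approximate message passing with frozen variances | Local stability, with damping depending on the design |
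| This work | Standard EP, every model (1) | Local linear convergence, with sharp worst-case damping |

Section 2 computes the Jacobian of EP at a fixed point and bounds its blocks. Section 3 proves local convergence for random and cyclic schedules. Section 4 constructs models on which these results are sharp, and Section 5 concludes. Our main contributions are the following.

- For random batches of size $b$, we prove local linear convergence for all $\gamma$ below an explicit bound of order $\min\{1,n/(b\log n)\}$. The bound is $1/5$ for $b=1$ and $(2+o(1))/\log n$ for $b=n$.
- We show that this order is optimal for every $b$, and that the constant $2$ is optimal for parallel EP.
- We prove that the threshold for a fixed cyclic order has order $1/\log n$. Thus no constant damping factor makes cyclic EP stable on all log-concave models.

## 2 Fixed points of expectation propagation

This section recalls EP, derives its linearization, and gives the examples used in Section 4. Notations and cited inequalities are collected in Appendix A. Throughout, $n\ge3$.

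### 2.1 Fixed points and their Jacobian

EP replaces $t_i(u)$ by $\exp(\nu_iu-\tau_iu^2/2)$. Write $\lambda_i=(\nu_i,\tau_i)$, and let $q$ be the resulting Gaussian, whose precision is $\Lambda=\Lambda_0+\sum_i\tau_ia_ia_i^\top$. The *cavity* of site $i$ is the density of $a_i^\top x$ under $q$, divided by $\exp(\nu_iu-\tau_iu^2/2)$. We work on the open set of $\lambda$ where $q$ and all cavities are proper Gaussians.

The *tilted* density is proportional to $t_i$ times the cavity. Take the Gaussian with the tilted mean and variance, and let $F_i(\lambda)$ be its natural parameter minus that of the cavity.

**Definition 2.1.** A fixed point is a solution of $F(\lambda^*)=\lambda^*$. Its condition number is $\kappa=\lambda_{\max}(\Lambda_0^{-1}\Lambda)$.

Thus $\kappa$ is the largest factor by which the data reduce a prior variance. At a fixed point with $q=\mathcal N(m,\Sigma)$, put
$$
\sigma_i^2=a_i^\top\Sigma a_i,\qquad e_i=\Sigma^{1/2}a_i/\sigma_i,\qquad p_i=\tau_i\sigma_i^2,\qquad z_i=a_i^\top(x-m)/\sigma_i .
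$$
The $e_i$ are unit vectors, and
$$
\sum_ip_ie_ie_i^\top=I-\Sigma^{1/2}\Lambda_0\Sigma^{1/2}\preceq(1-1/\kappa)I. \tag{2}
$$
Let $Z_i$ have the tilted law of $z_i$. It has mean $0$ and variance $1$, and it is $(1-p_i)$-strongly log-concave with $p_i<1$. With $\phi(z)=(z,(z^2-1)/\sqrt2)$, define
$$
K_i=\operatorname{Cov}\phi(Z_i),\qquad U_i=K_i-I=\begin{pmatrix}0&\mathbb EZ_i^3/\sqrt2\\ \mathbb EZ_i^3/\sqrt2&(\mathbb EZ_i^4-3)/2\end{pmatrix}.
$$
Let $K$ and $U$ be the corresponding block-diagonal matrices. For $g=(v,S)\in\mathbb R^d\oplus\mathrm{Sym}(d)$, set $(Eg)_i=(e_i^\top v,\ e_i^\top Se_i)$. Then $R=EE^\top$ has blocks $R_{ij}=\operatorname{diag}(e_i^\top e_j,(e_i^\top e_j)^2)$. Since $(e_i^\top Se_i)^2\le e_i^\top S^2e_i$, all weights $w_i\ge0$ satisfy
$$
\sum_iw_i|(Eg)_i|^2\le\Big\|\sum_iw_ie_ie_i^\top\Big\|\,|g|^2. \tag{3}
$$
We describe $\lambda_i-\lambda_i^*$ by the vector $\delta_i\in\mathbb R^2$ for which the logarithm of the $i$-th Gaussian site changes by $\delta_i^\top\phi(z_i)$ plus a constant. This is an invertible linear change of coordinates.

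**Proposition 2.1.** In these coordinates, the Jacobian of $F$ at $\lambda^*$ is $J=U(R-I)$.

The proof is given in Appendix B. Log-concavity enters the convergence analysis only through the next result.

**Proposition 2.2.** There is a universal constant $C$ such that every site satisfies:

- (a) $\frac1{20}I\preceq K_i\preceq5I$.
- (b) $p_i\ge0$, and each positive eigenvalue $u$ of $U_i$ satisfies $u/(1+u)\le p_i$, hence $u\le5p_i$.
- (c) $\|U_i\|\le p_i(\log n+\log\log n+C)+C/n$.

The proof is given in Appendix C. By (2) and part (c), there is a universal $C_0$ such that
$$
\Big\|\sum_i\big(\|U_i\|+1/n\big)e_ie_i^\top\Big\|\le\ell:=\log n+\log\log n+C_0. \tag{4}
$$

### 2.2 Prescribed fixed points and examples

A *site type* is obtained by multiplying the standard normal density by a log-concave function $t$, and then standardizing the resulting law. If that law has variance $1-p$, the standardized density is proportional to $\tilde t(z)\exp(hz-(1-p)z^2/2)$ for some $h$, where $\tilde t$ is an affine reparametrization of $t$. Each type has a $2\times2$ matrix $U$ as above.

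**Proposition 2.3.** Take $n$ site types and unit vectors $e_i$ with $\sum_ip_ie_ie_i^\top\prec I$. Some model (1) with sites $\tilde t_i$ has a fixed point with exactly these $e_i$, $p_i$ and $U_i$.

The proof, together with the calculations for the following examples, is given in Appendix D.

**Example 1: probit site.** Let $t(u)=\Phi(\zeta u+\zeta\sqrt{1+\zeta^2})$. As $\zeta\to\infty$, we have $p\to0^+$, and $U$ has eigenvalues $(1+o(1))p$ and $-(1+o(1))p\log(1/p)$.

**Example 2: interval site.** Let $t(u)=\mathbf 1\{|u|\le\zeta\}$. As $\zeta\to\infty$, we have $p\to0^+$ and $U=\operatorname{diag}(0,-(1+o(1))p\log(1/p))$.

**Example 3: Laplace site.** Let $t(u)=e^{-\zeta|u|}$. As $\zeta\to0^+$, we have $p\to0^+$ and $U=\operatorname{diag}(0,(1+o(1))p/2)$.

**Example 4: half-line site.** Let $t(u)=\mathbf 1\{u\ge\zeta\}$. As $\zeta\to\infty$, we have $U_{22}\to3$.

In each example, $p$ and $U$ depend continuously on $\zeta$.

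## 3 Damped EP algorithms

For a batch $B\subset\{1,\dots,n\}$ and a damping factor $\gamma\in(0,1]$, the update rule is
$$
T_B(\lambda)=\lambda+\gamma\,\Pi_B\big(F(\lambda)-\lambda\big),
$$
where $\Pi_B$ keeps the blocks in $B$. Its Jacobian at a fixed point is $T_B'=I+\gamma\Pi_B(J-I)$.

### 3.1 Local convergence of random and deterministic iterations

**Definition 3.1.** A fixed point is *stable* if the iterates of the linearized algorithm tend to zero geometrically in mean square. The algorithm is *locally convergent with rate* $\varrho<1$ if the following holds. For every $\varrho'\in(\varrho,1)$ and $\alpha\in(0,1)$, there are a constant $C'$ and a neighborhood of $\lambda^*$ such that, from any starting point in this neighborhood, with probability at least $1-\alpha$,
$$
|\lambda(t)-\lambda^*|^2\le C'\varrho'^{\,t}|\lambda(0)-\lambda^*|^2\quad\text{for all }t.
$$

**Theorem 3.1 (Ostrowski's theorem and its random form).** Consider finitely many maps that fix $\lambda^*$ and are differentiable there.

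- (a) If the Jacobian of one map has spectral radius at most $\sqrt\varrho<1$, its iteration is locally convergent with rate $\varrho$.
- (b) Suppose that the maps $T$ are drawn i.i.d., and that a positive definite quadratic form $V$ satisfies $\mathbb EV(T'\delta)\le\varrho V(\delta)$ with $\varrho<1$. Then the iteration is locally convergent with rate $\varrho$.

In both cases the fixed point is stable.

Part (a) is in Ortega and Rheinboldt (1970, Section 10.1.3). Part (b) is a standard supermartingale argument, recalled in Appendix E.

### 3.2 EP with random batches

**Algorithm.** At each iteration, draw an independent uniform subset $B$ of size $b$ and apply $T_B$. The case $b=1$ is *random-order EP*. The case $b=n$ is *parallel EP*, which is deterministic.

**Local convergence.** Define
$$
M=9+\Big(1+\sqrt{\tfrac{b-1}{n-1}\,\ell}\Big)^2 .
$$

**Theorem 3.2.** If $0<\gamma<2/M$, then every fixed point of every model (1) is stable, and EP with random batches is locally convergent to it with rate
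$$
1-\frac bn\cdot\frac{\gamma(2-\gamma M)}{20\kappa}.
$$

The proof is given in Appendix F. The admissible range of $\gamma$ does not depend on $\kappa$ or $d$. For $b=1$ it is $\gamma<1/5$, and $\gamma=1/10$ contracts the error by a constant factor every $O(\kappa)$ passes through the data. For $b=n$, the choice $\gamma=1/M$ takes $O(\kappa\log n)$ passes.

To explain the proof, suppose that $U$ is invertible. Then $J-I=-UH$, where $H=U^{-1}+I-R$ is symmetric. Proposition 2.2, with (2) and (3), makes $H$ positive definite on the positive eigenspace of $U$ and negative definite on the negative eigenspace. Linearized EP is therefore gradient descent-ascent on $\frac12\delta^\top H\delta$, near a differential Nash equilibrium.

Such equilibria are stable for sufficiently small steps (Jin et al., 2020), but that argument does not give a step size that is uniform over models. We subtract the saddle function from a weighted squared distance, in the spirit of the mixed potentials of Brayton and Moser (1964). A connection between damped EP and descent-ascent was already noted by Heskes and Zoeter (2002). Here the two players are determined by the signs of the eigenvalues of $U$.

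### 3.3 EP with a cyclic order

**Algorithm.** Fix an ordered partition $B_1,\dots,B_s$ of the sites. One sweep applies $T_{B_s}\circ\cdots\circ T_{B_1}$. Singletons give the classical sequential algorithm.

**Local convergence.** The order adds a triangular term to the linearization, which can be controlled independently of $\kappa$.

**Theorem 3.3.** There is a universal $c>0$ with the following property. If $0<\gamma\le c/\log n$, then for every ordered partition, every fixed point of every model (1) is stable. Cyclic EP is locally convergent to it with rate $1-\gamma/(40\kappa)$ per sweep.

The proof is given in Appendix G. It uses the imaginary part of the eigenvalue equation to supplement the real part. This device appears in the analysis of saddle point matrices (Benzi and Simoncini, 2006) and of gradient descent-ascent (Li et al., 2022; Zhang, 2025).

## 4 Application to the worst-case damping threshold

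### 4.1 Results for random batches

**Theorem 4.1.**

- (a) Fix $\kappa>1$ and put $\rho=1-1/\kappa$. For large $n$, there is a model with $d=1$ and $n$ identical probit sites, with a fixed point of condition number $\kappa$ at which $J$ has eigenvalues $\rho+o(1)$ and $-(\rho+o(1))\log n$. For every $b$, stability requires $\gamma\le(2+o(1))\,n/(\rho\,b\log n)$.
- (b) Fix $\gamma\in(1/2,1]$. For large $n$, there is a model with $d=1$ and a fixed point that is not stable for random-order EP.

The proof is given in Appendix H. Part (a) also shows that the rate for parallel EP is optimal. For fixed $\kappa\ge2$, every $\gamma$ gives a spectral radius of at least $1-(4+o(1))/(\kappa\log n)$ on this model.

### 4.2 Results for a cyclic order

**Theorem 4.2.** There is a universal $C$ such that the following holds whenever $C/\log n\le\gamma\le1$. Some model with $d=3$ and $n$ sites has a fixed point at which the Jacobian of the sequential sweep has spectral radius greater than $1$.

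The proof is given in Appendix I. The directions of the sites travel around two cones. Interval sites rotate a perturbation of the precision matrix with almost no loss, while Laplace sites amplify it.

### 4.3 The thresholds

For a given schedule, define its *threshold* as the largest $\bar\gamma\le1$ such that every fixed point of every model with $n$ sites is stable for all $\gamma<\bar\gamma$. Theorems 3.2, 3.3, 4.1 and 4.2 give the following values, where the constant $2$ follows by taking $\kappa$ arbitrarily large in Theorem 4.1(a).

**Corollary 4.3.** As $n\to\infty$, the thresholds are as follows.

| Schedule | Threshold |
|---|---|
| Random order | Between $1/5$ and $1/2+o(1)$ |
| Random batches of size $b$ | $\Theta(\min\{1,\ n/(b\log n)\})$ |
| Random batches with $(b/n)\log n\to\infty$ | $(2+o(1))\,n/(b\log n)$ |
| Parallel | $(2+o(1))/\log n$ |
| Sequential, fixed cyclic order | $\Theta(1/\log n)$ |

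## 5 Conclusion

For scalar log-concave sites, damping stabilizes every fixed point of EP, and the amount needed can be chosen without looking at the data. A constant suffices for random-order updates. Parallel and cyclic updates need a factor of order $1/\log n$ in the worst case.

The results are local. They do not estimate the basin of attraction, and they do not cover sites of several variables. The negative results concern stability of the linearization and are asymptotic in $n$. The exact constants for random-order and cyclic EP are not determined here.

## A Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathrm i=\sqrt{-1}$. The matrix absolute value of $U$ is $|U|$, and its positive part is $U_+$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Logarithms are natural unless indicated.

A density is $c$-strongly log-concave if it equals $\exp(-cz^2/2-W(z))$ with $W$ convex, possibly infinite. Let $Z$ have such a density with $c>0$, mean $0$ and variance $1$. We use the following known facts.

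- **(A1)** $\operatorname{Var}f(Z)\le c^{-1}\mathbb Ef'(Z)^2$ and $\mathbb P(|Z|>y)\le2e^{-cy^2/2}$. Adding an independent $\mathcal N(0,s^2)$ variable gives a $(1/c+s^2)^{-1}$-strongly log-concave law. See Saumard and Wellner (2014).
- **(A2)** $\mathbb EZ^4\le9$. This holds for every standardized log-concave law, and the exponential law is extremal (Eitan, 2021).
- **(A3)** $(\mathbb EZ^3)^2-(\mathbb EZ^4-3)\le186/125$. This holds for every standardized unimodal law with a finite fourth moment (Klaassen et al., 2000).

## B Proof of Proposition 2.1

A log-concave site is bounded by the exponential of an affine function, so $F$ is smooth where the cavities are proper. We compute to first order in $\delta$, ignoring additive constants in log-densities.

The change of $\log q$ is $\sum_j\delta_j^\top\phi(z_j)$. The change of the log-density of $z_i$ is its conditional expectation given $z_i$. Since $\mathbb E_q[\phi(z_j)\mid z_i]=R_{ij}\phi(z_i)$, this equals $(R\delta)_i^\top\phi(z_i)$. The cavity therefore changes by $\theta_i=(R\delta)_i-\delta_i$.

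The tilted expectation of $\phi$ then changes by $K_i\theta_i$. Under $\mathcal N(0,1)$ the covariance of $\phi$ is $I$, so the natural parameter of the moment-matched Gaussian also changes by $K_i\theta_i$. Subtracting the cavity leaves $U_i\theta_i$. ∎

## C Proof of Proposition 2.2

Drop the index $i$ and put $c=1-p$. Write the density of $Z$ as $e^{-\psi}$, with $\psi=cz^2/2+W$. We may replace $Z$ by $(Z+sG)/\sqrt{1+s^2}$, with $G$ an independent standard normal, and let $s\to0$ at the end. By (A1), the strong log-concavity parameters converge, and so do the moments. We may therefore assume that $\psi$ is smooth with bounded second derivative. This justifies the integrations by parts below.

**Part (a).** By (A2), $\operatorname{tr}K=1+(\mathbb EZ^4-1)/2\le5$. By (A3), $\det K=(\mathbb EZ^4-1-(\mathbb EZ^3)^2)/2\ge32/125$. Hence both eigenvalues lie in $[1/20,5]$.

**Part (b).** We use the $L^2$ argument of Cordero-Erausquin et al. (2004). Let $f(z)=\alpha_1z+\alpha_2z^2/\sqrt2$, and define
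$$
g(z)=e^{\psi(z)}\int_z^\infty(f-\mathbb Ef)\,e^{-\psi}.
$$
Then $g'-\psi'g=-(f-\mathbb Ef)$, and $g,g',g''$ have polynomial growth. Integration by parts gives $\operatorname{Var}f=\mathbb Ef'g$. Differentiating the equation, multiplying by $g$ and integrating gives $\mathbb Ef'g=\mathbb Eg'^2+\mathbb E\psi''g^2$. By (A1) and $\psi''\ge c$,
$$
\begin{aligned}
\operatorname{Var}f&=2\mathbb Ef'g-\mathbb Eg'^2-\mathbb E\psi''g^2\\
&\le2\alpha_1\mathbb Eg-c(\mathbb Eg)^2+2\sqrt2\,\alpha_2\operatorname{Cov}(Z,g)-2c\operatorname{Var}g\le\frac{\alpha_1^2+\alpha_2^2}{c}.
\end{aligned}
$$
Thus $K\preceq I/(1-p)$. Since $K_{11}=1$, we get $p\ge0$. A positive eigenvalue $u$ of $U$ satisfies $1+u\le1/(1-p)$, that is, $u/(1+u)\le p$. Part (a) then gives $u\le5p$.

**Part (c).** As $U_{11}=0$, the eigenvalues of $U$ are $u_+\ge0$ and $-u_-\le0$. They satisfy $u_+\le5p$, $u_-\le1$ and $u_-=u_+-U_{22}$. The claim follows at once if $p\ge1/\log n$. Assume $p<1/\log n$. It remains to bound $-U_{22}$.

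Integration by parts gives
$$
\operatorname{Cov}(f,W')=\mathbb Ef'-c\,\mathbb E[Zf]. \tag{5}
$$
In particular, $\operatorname{Cov}(Z,W')=p$ and $\operatorname{Cov}(Z^3,W')=3-c\,\mathbb EZ^4\ge-2U_{22}$. For $T>0$, split $z^3=f_1+f_2$, where $f_1=z\min(z^2,T^2)$ and $f_2=z(z^2-T^2)_+$. By (5),
$$
\operatorname{Cov}(f_2,W')\le3\,\mathbb E[Z^2\mathbf 1_{|Z|>T}].
$$

Hölder's inequality and (A2) give $|\mathbb Ef_1|\le\mathbb E|Z|^3\le3$ and $\mathbb EZ_+=\mathbb E|Z|/2\ge1/6$. For $y\ge0$, we therefore have $\mathbb E[Z\mid Z>y]\ge1/6$, and
$$
\operatorname{Cov}(f_1,\mathbf 1_{Z>y})\le T^2\,\mathbb E[Z\mathbf 1_{Z>y}]+3\,\mathbb P(Z>y)\le(T^2+18)\operatorname{Cov}(Z,\mathbf 1_{Z>y}).
$$
The inequality between the two covariances also holds for $y<0$, by applying it to $-Z$. Integrating against $W''(y)\,dy$ gives $\operatorname{Cov}(f_1,W')\le(T^2+18)p$.

Take $T^2=2\log n+2\log\log n$. Then $pT^2/2\le2$ and $c\ge1-1/\log3$. By (A1),
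$$
\mathbb E[Z^2\mathbf 1_{|Z|>T}]\le2(T^2+2/c)e^{-cT^2/2}=O(1/n).
$$
Hence $-U_{22}\le p(\log n+\log\log n+9)+O(1/n)$, with a universal implied constant. ∎

## D Proof of Proposition 2.3 and of the examples

Let the $i$-th standardized density be proportional to $\tilde t_i(z)\exp(h_iz-(1-p_i)z^2/2)$. Take
$$
a_i=e_i,\qquad\Lambda_0=I-\sum_ip_ie_ie_i^\top,\qquad h_0=\sum_ih_ie_i,\qquad\lambda_i=(-h_i,p_i).
$$
Then $q=\mathcal N(0,I)$, and the $i$-th tilted density is the prescribed one. It has mean $0$ and variance $1$, so $\lambda$ is a fixed point. ∎

**Example 1.** Before standardization, the cumulant generating function is $s^2/2+\log\Phi(\zeta+as)-\log\Phi(\zeta)$, with $a=\zeta/\sqrt{1+\zeta^2}\to1$. For each $j\ge1$, we have $(\log\Phi)^{(j)}(\zeta)\sim(-\zeta)^{j-1}\varphi(\zeta)$. Therefore
$$
p\sim\zeta\varphi(\zeta),\qquad U_{12}\sim p\zeta/\sqrt2,\qquad U_{22}\sim-p\zeta^2/2.
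$$
The eigenvalues are asymptotic to $U_{22}$ and to $U_{12}^2/|U_{22}|\sim p$. Finally, $\zeta^2/2\sim\log(1/p)$.

**Example 2.** The law is even. Integration by parts gives $p=2\zeta\varphi(\zeta)/(2\Phi(\zeta)-1)$ and a fourth moment of $3(1-p)-\zeta^2p$. Thus $U_{22}=p\,(3(1-p)-\zeta^2)/(2(1-p)^2)$, and again $\zeta^2/2\sim\log(1/p)$.

**Example 3.** The law is even. With $a=\sqrt{2/\pi}$, its second and fourth moments are $1-a\zeta+O(\zeta^2)$ and $3-5a\zeta+O(\zeta^2)$. Hence $p\sim a\zeta$ and $U_{22}\sim a\zeta/2$.

**Example 4.** The variable $\zeta(u-\zeta)$ has density proportional to $e^{-y-y^2/(2\zeta^2)}$ on $y\ge0$. Its moments converge to those of the exponential law, whose standardized fourth moment is $9$.

## E Proof of Theorem 3.1(b)

Stability follows by iterating the hypothesis. Write $V_t=V(\lambda(t)-\lambda^*)$. By differentiability, there is $v_0>0$ such that $\mathbb E[V_{t+1}\mid\lambda(t)]\le\varrho'V_t$ whenever $V_t\le v_0$.

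The process $V_t/\varrho'^{\,t}$, stopped when $V_t$ first exceeds $v_0$, is a nonnegative supermartingale. With probability at least $1-\alpha$, it never exceeds $V_0/\alpha$. If $V_0\le\alpha v_0$, then on this event it is never stopped, and $V_t\le\varrho'^{\,t}V_0/\alpha$ for all $t$. ∎

## F Proof of Theorem 3.2

### F.1 A dissipation inequality

Choose an orthonormal eigenbasis of $U$ in which each vector belongs to a single block. Index it by $k$. Let $u_k$ be the eigenvalues, and put $s_k=1+u_k\in[1/20,5]$. Set $\omega_k=|u_k|$ if $u_k\ne0$, and $\omega_k=1/(n\kappa)$ otherwise. For $\beta\ge9$, define
$$
\Omega=\operatorname{diag}(\omega_k),\qquad Q=\operatorname{diag}(Q_k),\qquad Q_k=\frac{\beta-s_k}{\omega_k},\qquad P=R+Q\succ0 .
$$
By (3) and (4), $E^\top\Omega E\preceq\ell I$. Equivalently,
$$
R\preceq\ell\,\Omega^{-1}. \tag{6}
$$
For $\delta\in\mathbb C^{2n}$, write
$$
r=(J-I)\delta,\qquad V=\delta^*P\delta,\qquad D=-\operatorname{Re}\,r^*P\delta .
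$$

**Lemma F.1.** The following inequalities hold.

1. $V\le20\kappa D$.
2. $r^*(I+Q)r\le(\beta+1)D$.
3. $r^*\Omega^{-1}r\le\big(1+\frac1{\beta-5}\big)D$.
4. $\sum_{u_k<0}|\delta_k|^2/\omega_k\le\frac52D$.

*Proof.* These are inequalities between real quadratic forms, so we may take $\delta$ real. Let $g=E^\top\delta$ and $\eta=Eg$. Then $r_k=u_k\eta_k-s_k\delta_k$ and $\sum_k\delta_k\eta_k=|g|^2$. Therefore
$$
D=\beta|g|^2+\sum_kd_k,\qquad d_k=-r_k(\eta_k+Q_k\delta_k)-\beta\delta_k\eta_k .
$$
For $u_k\ne0$, substitute $\eta_k=(r_k+s_k\delta_k)/u_k$. For $u_k=0$, we have $r_k=-\delta_k$ and $d_k=(\beta-1)(\delta_k^2/\omega_k-\delta_k\eta_k)$. This gives
$$
\begin{array}{lll}
u_k>0:&d_k=D_k-\beta\dfrac{u_k}{s_k}\eta_k^2,&D_k:=\dfrac{\beta-s_k}{s_k\omega_k}\,r_k^2,\\[3mm]
u_k<0:&d_k=D_k,&D_k:=\dfrac{r_k^2+2s_kr_k\delta_k+\beta s_k\delta_k^2}{\omega_k},\\[3mm]
u_k=0:&d_k\ge D_k-\dfrac{\beta\omega_k}2\eta_k^2,&D_k:=\dfrac{\beta-1}{2\omega_k}\,\delta_k^2 .
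\end{array}
$$
Proposition 2.2(b), with (2) and (3), gives
$$
\sum_{u_k>0}\frac{u_k}{s_k}\eta_k^2\le(1-1/\kappa)|g|^2. \tag{7}
$$
Also $|\eta|^2\le n|g|^2$ by (3). Hence
$$
D\ge\frac{\beta}{2\kappa}|g|^2+\sum_kD_k. \tag{8}
$$
We now compare each coordinate with $D_k$.

*Positive $u_k$.* Here $1\le s_k\le5$, and $\delta_k=(u_k\eta_k-r_k)/s_k$. Thus
$$
Q_k\delta_k^2\le2\beta\frac{u_k}{s_k}\eta_k^2+2D_k,\qquad\frac{r_k^2}{\omega_k}\le\frac5{\beta-5}D_k .
$$
Since $1+Q_k=(\beta-1)/\omega_k$ and $\beta\ge9$, we also get $(1+Q_k)r_k^2\le10D_k$.

*Negative $u_k$.* Minimizing $D_k$ over $r_k$, and separately over $\delta_k$, gives
$$
D_k\ge s_kQ_k\delta_k^2,\qquad D_k\ge Q_kr_k^2/\beta .
$$
Here $1/20\le s_k<1$ and $Q_k\ge\beta$. It follows that
$$
Q_k\delta_k^2\le20D_k,\qquad\frac{\delta_k^2}{\omega_k}\le\frac52D_k,\qquad(1+Q_k)r_k^2\le(\beta+1)D_k,\qquad\frac{r_k^2}{\omega_k}\le\frac\beta{\beta-1}D_k .
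$$

*Zero $u_k$.* Here $Q_k\delta_k^2=2D_k$, $(1+Q_k)r_k^2\le4D_k$ and $r_k^2/\omega_k\le D_k$.

Summing and using (8) proves claims 2, 3 and 4. Together with (7), these bounds also give
$$
V=|g|^2+\sum_kQ_k\delta_k^2\le(1+2\beta)|g|^2+20\sum_kD_k\le20\kappa D.\qquad∎
$$

### F.2 Local convergence rate

Put $\theta=(b-1)/(n-1)$. A site belongs to $B$ with probability $b/n$, and two distinct sites do so with probability $\theta b/n$. The block-diagonal part of $P$ is $I+Q$, and its off-diagonal part is $R-I$. As in the analysis of parallel coordinate descent (Richtárik and Takáč, 2016), this gives
$$
\mathbb EV(\delta+\gamma\Pi_Br)=V-\frac bn\Big(2\gamma D-\gamma^2\big[r^\top(I+Q)r+\theta\,r^\top(R-I)r\big]\Big).
$$
Choose $\beta=9+\sqrt{\theta\ell}$. By (6) and Lemma F.1, the square bracket is at most
$$
\Big(\beta+1+\theta\ell+\frac{\theta\ell}{\beta-5}\Big)D\le\big(10+2\sqrt{\theta\ell}+\theta\ell\big)D=MD .
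$$
Since $D\ge V/(20\kappa)$, Theorem 3.1(b) applies with the stated rate. ∎

## G Proof of Theorem 3.3

Let $L_{ij}=R_{ij}$ if site $j$ belongs to an earlier batch than site $i$, and $L_{ij}=0$ otherwise. The change $\Delta$ made by one linearized sweep satisfies
$$
\Delta=\gamma(r+UL\Delta),\qquad r=(J-I)\delta. \tag{9}
$$

### G.1 The triangular term

**Lemma G.1.** We have $\big\||U|^{1/2}L|U|^{1/2}\big\|\le\sigma:=\max\{20\lceil\log_2n\rceil,\,2\ell\}$.

*Proof.* Since $|U_i|=2(U_i)_+-U_i$ and $(U_i)_{11}=0$, the first diagonal entry of $|U_i|$ is at most $10p_i$. A positive semidefinite $2\times2$ matrix is at most twice its diagonal. Thus $|U_i|\preceq G_i:=\operatorname{diag}(20p_i,2\|U_i\|)$, and it suffices to bound $\|G^{1/2}LG^{1/2}\|$. This matrix splits into two $n\times n$ matrices, one for each coordinate of $\phi$.

The first is a block-triangular truncation of a matrix of norm at most $20$, by (2). Repeatedly halving the list of batches writes the truncation as a sum of at most $\lceil\log_2n\rceil$ matrices. Each consists of submatrices on disjoint rows and disjoint columns, so it has norm at most $20$. This is the truncation estimate used for successive over-relaxation by Oswald (1994).

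The second is a truncation of a matrix with nonnegative entries, whose norm is at most $2\ell$ by (3) and (4). Setting nonnegative entries to zero cannot increase the norm. ∎

### G.2 Spectral analysis of the sweep

Take $\beta=9$, and assume
$$
\epsilon:=\gamma\sigma\le1/100,\qquad\gamma(\ell+9)\le1/4 .
$$
Both conditions hold when $\gamma\le c/\log n$ for a small universal $c$. Let $\mu$ be an eigenvalue of the sweep, with eigenvector $\delta$. We show that $|\mu|^2\le1-\gamma/(40\kappa)$.

A coordinate with $u_k=0$ is multiplied by $1-\gamma$ in each sweep. The claim is clear for $\mu=1-\gamma$, so we may assume that $\delta$ vanishes on these coordinates. Normalize $x=\Omega^{-1/2}\delta$ to have norm $1$. By (6) and the definition of $Q$, we have $4\le V\le\ell+9$.

Put $w=(\mu-1)/\gamma$. By (9) and Lemma G.1,
$$
\Omega^{-1/2}r=w(x-v),\qquad v=\gamma\,\Omega^{-1/2}UL\delta,\qquad|v|\le\epsilon .
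$$
Claim 3 of Lemma F.1 gives $|w|^2\le2D$.

The quantity $\omega_k(P\delta)_k$ equals $r_k+9\delta_k$ if $u_k>0$, and $-r_k+(9-2s_k)\delta_k$ if $u_k<0$. On these coordinates, which support $v$, the vector $\Omega^{1/2}P\delta$ therefore has norm at most $2|w|+9$. Substituting into the definition of $D$ gives
$$
D\le-V\operatorname{Re}w+\epsilon|w|(2|w|+9)\le-V\operatorname{Re}w+4\epsilon D+9\epsilon|w|. \tag{10}
$$
Let $x_-$ be the part of $x$ on the coordinates with $u_k<0$. We distinguish two cases.

*Case $|x_-|^2\ge1/4$.* Claim 4 gives $D\ge1/10$, so $|w|\le\sqrt{2D}\le5D$. Then (10) gives $-V\operatorname{Re}w\ge(1-49\epsilon)D\ge D/2$.

*Case $|x_-|^2<1/4$.* Let $\Theta=\operatorname{sign}U$, and let $U^\dagger$ be the pseudoinverse. The number
$$
w\,x^*\Theta(x-v)=\delta^*U^\dagger r=\delta^*(R-I-U^\dagger)\delta
$$
is real. The factor $x^*\Theta(x-v)$ has real part at least $1/2-\epsilon$, and imaginary part at most $\epsilon$ in absolute value. Hence $|w|\le2|\operatorname{Re}w|$. Since $V\ge4$, (10) gives
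$$
(1-4\epsilon)D\le-V\operatorname{Re}w+V|\operatorname{Re}w|/20 .
$$
As $D>0$, we have $\operatorname{Re}w<0$, and again $-V\operatorname{Re}w\ge D/2$.

In both cases,
$$
|\mu|^2=1+2\gamma\operatorname{Re}w+\gamma^2|w|^2\le1-\frac{\gamma D}V(1-2\gamma V)\le1-\frac\gamma{40\kappa}.
$$
Theorem 3.1(a) completes the proof. ∎

## H Proof of Theorem 4.1

**Part (a).** Apply Proposition 2.3 with $d=1$, $e_i=1$, and $n$ copies of Example 1 with $p=\rho/n$. The condition number is $\kappa$. On perturbations that are equal at all sites, $J$ acts as $(n-1)U_1$, which has the stated eigenvalues.

The mean of the linearized iterates evolves by the matrix $I+(b\gamma/n)(J-I)$. Mean-square stability forces its spectral radius to be less than $1$. The negative eigenvalue then requires $(b\gamma/n)(\rho+o(1))\log n<2$.

**Part (b).** Take $d=1$, $e_i=1$ and $n=N+1$. Let the first site be as in Example 4, with $k=(U_1)_{22}$ so close to $3$ that $\gamma(1+k)>2$. Let the others be interval sites with $p=(1-p_1)/(2N)$. Their matrices are $\operatorname{diag}(0,-A/N)$, where $A\to\infty$ and $A=O(\log N)$. Proposition 2.3 applies.

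Start the linearized iteration with the first coordinate of every interval site equal to zero. These coordinates remain zero. Let $\xi$ be the second coordinate of the first site, and let $S$ be the sum of the second coordinates of the interval sites. An update of the first site sends
$$
\xi\mapsto(1-\gamma)\xi+\gamma kS .
$$
An update of a uniformly chosen interval site sends $S$, in expectation, to
$$
S-\frac\gamma N\big(A\xi+(1+A-A/N)S\big).
$$
The number of such updates before the next update of the first site equals $j\ge0$ with probability $N^j/(N+1)^{j+1}$. For large $N$, summing the geometric series gives the expected map
$$
S\mapsto\frac{S-\gamma A\xi}{1+\gamma(1+A-A/N)} .
$$

Suppose that the fixed point is stable. Then $\sum_t\mathbb E|\delta(t)|^2<\infty$. Hence the pair $(\xi,S)$, observed after the $j$-th update of the first site, is integrable, and its mean tends to zero. By the formulas above, this mean equals $\mathcal M_N^{\,j}$ applied to the initial pair, where
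$$
\mathcal M_N\longrightarrow\begin{pmatrix}1-\gamma(1+k)&0\\-1&0\end{pmatrix}\quad\text{as }N\to\infty .
$$
The limit has an eigenvalue below $-1$. Since the initial pair is arbitrary, this is a contradiction for large $N$. ∎

## I Proof of Theorem 4.2

Suppose that no such $C$ exists. Then there is a sequence of pairs $(n,\gamma)$ with $\gamma\log n\to\infty$ for which the conclusion fails. Passing to a subsequence, assume $\gamma\to\bar\gamma\in[0,1]$. We construct an unstable model for all pairs far enough along the sequence.

### I.1 The model

Let $N=\lfloor n/2\rfloor$. If $n$ is odd, add one constant site, whose perturbation stays zero. Index the other sites by $(j,a)\in\{1,\dots,N\}\times\{1,2\}$, and update them in lexicographic order. Their directions are
$$
e_{j,a}=\big(\sin\alpha_a\cos(2\pi j/N),\ \sin\alpha_a\sin(2\pi j/N),\ \cos\alpha_a\big).
$$

- The sites $(j,1)$ are interval sites with $p=1/(2N)$. Their matrices are $\operatorname{diag}(0,u_1)$, with $u_1=-A/N$ and $A\sim\frac12\log N$.
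- The sites $(j,2)$ are Laplace sites with matrices $\operatorname{diag}(0,u_2)$, where $u_2=\varepsilon/N$ for a fixed $\varepsilon\in(0,1/5)$.

The sum of all $p_i$ is $1/2+2\varepsilon+o(1)<1$, so Proposition 2.3 applies.

Take $\alpha_2=\pm\pi/4$, and choose $\alpha_1\in[0,\pi/4]$ so that $\sin\alpha_1\cos\alpha_1=\sqrt{\gamma y}$. The number $y\in(0,1/5)$, the sign of $\alpha_2$, and $\varepsilon$ will be chosen below, depending only on $\bar\gamma$.

The squared inner products have the Fourier expansion
$$
(e_{j,a}^\top e_{j',a'})^2=\sum_{|m|\le2}c_m^{aa'}e^{2\pi\mathrm im(j-j')/N},
$$
where
$$
\begin{aligned}
c_0^{aa'}&=\cos^2\alpha_a\cos^2\alpha_{a'}+\tfrac12\sin^2\alpha_a\sin^2\alpha_{a'},\\
c_{\pm1}^{aa'}&=\sin\alpha_a\cos\alpha_a\sin\alpha_{a'}\cos\alpha_{a'},\qquad c_{\pm2}^{aa'}=\tfrac14\sin^2\alpha_a\sin^2\alpha_{a'} .
\end{aligned}
$$
The coefficients $c_m^{11}$ are nonnegative and sum to $1$.

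### I.2 The eigenvalue equation

Perturbations whose first coordinates vanish form an invariant subspace. In this subspace we seek an eigenvector with eigenvalue $e^s$. Put $\vartheta=e^{(s+2\pi\mathrm i)/N}$. Let the second coordinate of site $(j,a)$ be $\vartheta^{j-N}x_a$ before the sweep and $\vartheta^jx_a$ after it.

When site $(j,a)$ is updated, the site of type $a'$ lying $k$ positions behind it modulo $N$ has the value $\vartheta^{j-k}x_{a'}$, for $1\le k\le N-1$. After division by $\vartheta^j$, all the update equations reduce to the two equations
$$
\big(1-(1-\gamma)e^{-s}\big)x_a=\gamma Nu_a\sum_{a'}S_{aa'}(s)\,x_{a'},\qquad a=1,2. \tag{11}
$$
Here
$$
S_{aa'}(s)=\frac1N\sum_{k=1}^{N-1}\vartheta^{-k}\sum_mc_m^{aa'}e^{2\pi\mathrm imk/N}+\frac{\cos^2(\alpha_1-\alpha_2)}N\,\chi_{aa'},
$$
with $\chi_{12}=e^{-s}$, $\chi_{21}=1$ and $\chi_{11}=\chi_{22}=0$. The last term accounts for the other site with the same $j$. Comparing the sum with its integral gives, uniformly for $0<|s|\le2$ and all angles,
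$$
S_{aa'}(s)=(1-e^{-s})\Psi_{aa'}(s)+O(1/N),\qquad\Psi_{aa'}(s)=\sum_m\frac{c_m^{aa'}}{s+2\pi\mathrm i(1-m)} .
$$

Set $s=\gamma w$ with $|w+\mathrm i|<1/2$, and define
$$
f_0=1+\frac\gamma{e^{\gamma w}-1},\qquad f_1=\Psi_{11},\qquad f_2=\sqrt\gamma\,\Psi_{12},\qquad f_3=\gamma\Psi_{22}.
$$
The terms with $m=1$ in $f_1,f_2,f_3$ are $y/w$, $\pm\sqrt y/(2w)$ and $1/(4w)$, respectively. All four functions are thus holomorphic on the disc. They extend continuously to $\gamma=0$, uniformly in $w$, with $f_0=1+1/w$ there.

Divide (11) by $1-e^{-s}$, whose modulus is at least a constant times $\gamma$. Then divide the determinant of the system by $\gamma A$. A nonzero solution exists exactly at the zeros of a holomorphic function of the form
$$
\Big(f_1+\frac{f_0}{\gamma A}\Big)(f_0-\varepsilon f_3)+\varepsilon f_2^2+O\Big(\frac1{\gamma N}\Big).
$$
Both $\gamma A$ and $\gamma N$ tend to infinity. This function therefore converges uniformly on the disc to
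$$
\mathcal F_\varepsilon=f_1(f_0-\varepsilon f_3)+\varepsilon f_2^2,
$$
where from now on the $f_i$ are evaluated at $\gamma=\bar\gamma$.

### I.3 A root in the right half-plane

We have
$$
f_1(-\mathrm i)=\mathrm i\Big(y-\sum_{m\ne1}\frac{c_m^{11}}{2\pi(1-m)-\bar\gamma}\Big).
$$
The sum is continuous in $y$ and positive at $y=0$. Its absolute value is at most $1/(2\pi-1)<1/5$. By the intermediate value theorem, we may choose $y\in(0,1/5)$ with $f_1(-\mathrm i)=0$. This zero is simple, because
$$
f_1'(-\mathrm i)=y+\bar\gamma\sum_{m\ne1}\frac{c_m^{11}}{(2\pi(1-m)-\bar\gamma)^2}>0 .
$$

The number $f_2(-\mathrm i)$ is purely imaginary. Its values for the two signs of $\alpha_2$ differ by $\mathrm i\sqrt y\,\big(1-\bar\gamma/(4\pi-\bar\gamma)\big)\ne0$. Choose a sign for which $f_2(-\mathrm i)\ne0$. Finally, $\operatorname{Re}f_0(-\mathrm i)=1-\bar\gamma/2>0$.

By the implicit function theorem, $\mathcal F_\varepsilon$ has a simple zero $w(\varepsilon)$ for small $\varepsilon$, with $w(0)=-\mathrm i$ and
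$$
w'(0)=\frac{|f_2(-\mathrm i)|^2}{f_1'(-\mathrm i)\,f_0(-\mathrm i)} .
$$
This derivative has positive real part. Fix $\varepsilon\in(0,1/5)$ small enough that $w(\varepsilon)$ lies in the disc and $\operatorname{Re}w(\varepsilon)>0$.

By Hurwitz's theorem, for all pairs $(n,\gamma)$ far enough along the sequence, (11) has a nonzero solution at some $s=\gamma w$ with $\operatorname{Re}w>0$. The sweep then has the eigenvalue $e^{\gamma w}$, whose modulus exceeds $1$. This contradicts the choice of the sequence. ∎
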